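# Iterative algorithms for variational inequalities and fixed point problems of non-Lipschitz pseudocontractions: strong convergence and evaluation complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an explicit algorithm that converges strongly to the nearest common solution of finitely many variational inequalities with continuous monotone operators and fixed point problems of continuous pseudocontractions in a Hilbert space. Apart from solvability, no further assumption is needed. When moduli of continuity are known, we bound separately the number of evaluations of each operator needed to make all residuals small. In infinite dimensions we prove lower bounds, valid also for randomized and parallel algorithms. The bounds match, up to constant factors in the count and in the tolerance, for arbitrary moduli, except that a mild logarithmic condition is imposed on the roughest operator. That operator is the only one whose cost depends on the regularity of the others.

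**Keywords.** Evaluation complexity; Extra-gradient method; Modulus of continuity; Pseudo-contractive mapping; Variational inequality problem.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$. We write $VIP(C,A)$ for the set of all $u^*\in C$ with
$$\langle Au^*,u-u^*\rangle\ge0,\quad\forall u\in C. \tag{1.1}$$
A much studied task is to find a solution of (1.1) that is also a fixed point of a mapping $T:C\to C$. For nonexpansive $T$, Nadezhkina and Takahashi [17] and Yao, Liou, and Yang [27] combined Korpelevich's extra-gradient method [15] with Mann steps. Zhang and Chen [28] considered
$$\begin{cases}v_k=P_C(u_k-\gamma_kAu_k),\\ w_k=P_C\big((1-a_k)(v_k-\gamma_kAv_k)\big),\\ u_{k+1}=(1-b_k)w_k+b_kTw_k,\end{cases}\tag{1.2}$$
with $A$ inverse strongly monotone and $T$ a continuous pseudocontraction. Their main result [28, Theorem 4.1] gives strong convergence to the common solution of least norm. In place of Lipschitz continuity, it assumes
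$$\langle Tv-v,Tv-u^*\rangle\le0,\quad\forall v\in C,\ u^*\in Fix(T). \tag{1.3}$$
This forces $T$ to be quasi-nonexpansive, and (1.2) can diverge without it (Example 6.1).

Other treatments of non-Lipschitz operators use boundedness [5, 26], uniform continuity on bounded sets [4], exact resolvents [8], a gap-maximizing oracle [12], or finite dimension [24]. Common solutions of several variational inequalities were studied in [7]. The complexity results closest to ours concern one operator. In the Lipschitz case, residual $\varepsilon$ costs about $\varepsilon^{-1}$ evaluations [11, 21]. For $\alpha$-Hölder operators, the extra-gradient method reaches residual $\varepsilon$ in $O(\varepsilon^{-2/\alpha})$ steps [10], and universal methods reach gap $\varepsilon$ in $O(\varepsilon^{-2/(1+\alpha)})$ steps [23]; see also [29].

We first remove (1.3) and inverse strong monotonicity. Theorem 4.1 gives an algorithm, with finite inner loops, that converges strongly for any solvable family $F_1,\dots,F_m$ of continuous monotone operators. The problem of [28] is the case $F_1=I-T$, $F_2=A$.

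Our main result determines what the common problem costs. Suppose that $F_i$ has a known modulus of continuity $\omega_i$, and that a solution lies within distance $R$ of the starting point. Put $\delta_i=\omega_i^{-1}(\varepsilon)$, and number the operators so that $\delta_1\le\dots\le\delta_m$. In infinite dimensions, the worst-case number $N_i$ of evaluations of $F_i$ needed to bring all residuals down to order $\varepsilon$ satisfies
$$N_i\asymp\frac{R^2}{\delta_i^2}\quad(i\ge2),\qquad N_1\asymp\frac{R^2}{h^2},\quad\text{where } h\,\omega_1(h)=\varepsilon\delta_2. \tag{1.4}$$
Here $\varepsilon\le R/2$, and constant factors are allowed in the tolerance as well as in the count. The upper bound for $N_1$ carries an extra logarithmic term. This term does not affect the order if, for example, $\omega_1(t)=O(\log^{-5/2}(1/t))$ as $t\to0$. Theorems 5.1 and 5.3 give the precise statements. We know of no published determination of these counts.

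Formula (1.4) shows a sharp difference between one rough operator and two. Beside an inverse strongly monotone $A$, a pseudocontraction with modulus $\log^{-3}(1/t)$ costs fewer than $\varepsilon^{-4}$ evaluations for small $\varepsilon$. Two such pseudocontractions cost $\exp(\Theta(\varepsilon^{-1/3}))$.

Several tools are borrowed. The algorithm uses Tseng's step [25], a line search with slack as in [19, 23], Haugazeau's projection [13, 2], and recursive regularization [1, 9]. The comparison with an implicit scheme in Lemma 3.1 is in the spirit of [14, 20]. The lower bound uses the resisting oracle and robust chain methods [18, 6], with a chain modelled on the play operator of hysteresis [16].

## 2. Preliminaries

A mapping $F:C\to H$ is *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$. It is *$\mu$-inverse strongly monotone* if this inner product is at least $\mu\|Fx-Fy\|^2$. A mapping $T$ is *pseudo-contractive* if $I-T$ is monotone. The *residual* of $F$ is
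$$\operatorname{res}_F(x)=\|x-P_C(x-Fx)\|,\quad x\in C.$$
It vanishes exactly on $VIP(C,F)$. If $T:C\to C$, then $\operatorname{res}_{I-T}(x)=\|x-Tx\|$, and hence $VIP(C,I-T)=Fix(T)$.

A *modulus* is a continuous concave function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(t)\ge t$. It is an increasing bijection, and
$$\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)\max\{1,t/s\},\quad s,t>0. \tag{2.1}$$
We say that $F$ has modulus $\omega$ if $\|Fx-Fy\|\le\omega(\|x-y\|)$ on $C$. Every uniformly continuous mapping on $C$ has a modulus.

**Lemma 2.1.** [22, 3] *If $F:C\to H$ is continuous and monotone, then $F+N_C$ is maximal monotone, with domain $C$ and zero set $VIP(C,F)$. For any maximal monotone $G$ and $\lambda>0$, the resolvent $J_\lambda=(I+\lambda G)^{-1}$ is defined on all of $H$, and:*

1. *$\|z-J_\lambda z\|\le\|z-p\|$ whenever $0\in Gp$;*
2. *$\|z-J_\lambda z\|\le\lambda\|g\|$ whenever $g\in Gz$;*
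3. *if $q_n\rightharpoonup q$, $g_n\in Gq_n$ and $g_n\to0$, then $0\in Gq$.*

**Lemma 2.2.** *If $g\in(F+N_C)q$, then $\operatorname{res}_F(q)\le\|g\|$. If $F$ has modulus $\omega$, then $|\operatorname{res}_F(x)-\operatorname{res}_F(y)|\le3\omega(\|x-y\|)$.*

*Proof.* Both claims follow from the nonexpansivity of $P_C$. For the first, use $q=P_C(q-Fq+g)$. For the second, use $\omega(t)\ge t$. □

Fix $u\in H$, and put $W(x)=\{q\in H:\langle q-x,u-x\rangle\le0\}$. For $q\in W(x)$,
$$\|q-x\|^2+\|x-u\|^2\le\|q-u\|^2. \tag{2.2}$$

**Lemma 2.3.** [13, 2] *Let $E$ be a closed half-space, let $\emptyset\ne S\subset W(x)\cap E$, and put $x^+=P_{W(x)\cap E}u$. Then $S\subset W(x^+)$ and*
$$\|x-u\|^2+\operatorname{dist}(x,E)^2\le\|x^+-u\|^2\le\operatorname{dist}(u,S)^2.$$

The point $x^+$ is given by a closed formula [2].

## 3. Analysis of the Inner Iterations

In this section, $F:C\to H$ is continuous and monotone, $VIP(C,F)\neq\emptyset$, and $G=F+N_C$.

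**Procedure $EG(F;c,\nu,z,\rho)$.** Given $c,z\in H$ and $\nu,\rho>0$, put $\Phi y=Fy+\nu(y-c)$ and $\tau=8/\nu$. Start with $w_0=P_Cz$ and $\lambda=\tau$. At step $k$, compute $y=P_C(w_k-\lambda\Phi w_k)$, halving $\lambda$ and recomputing $y$ until
$$\lambda^2\|\Phi y-\Phi w_k\|^2\le\tfrac12\|y-w_k\|^2+\lambda\rho^2/\tau. \tag{3.1}$$
Then set
$$\lambda_k=\lambda,\quad y_k=y,\quad \hat w_k=y_k-\lambda_k(\Phi y_k-\Phi w_k),\quad w_{k+1}=P_C\hat w_k.$$
The next step starts from the current $\lambda$. Stop when $\sum\lambda_k=\tau$, and return the last iterate $w$ and the mean $\bar y=\tau^{-1}\sum\lambda_ky_k\in C$.

Both $\tau$ and the sum of the accepted steps are integer multiples of the current $\lambda$. Hence the sum never jumps over $\tau$.

**Lemma 3.1.** *The procedure stops after finitely many trials, and the following hold.*

1. *The unique zero $q$ of $\Phi+N_C$ satisfies $16\|\bar y-q\|^2\le\|z-q\|^2+\rho^2$.*
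2. *Every $p\in VIP(C,F)$ satisfies $\|w-p\|^2+16\langle\bar y-c,\bar y-p\rangle\le\|z-p\|^2+\rho^2$.*
3. *If $F$ has modulus $\omega$, $0<h\le\rho$ and $h\omega(h)\le\nu\rho^2$, then at most $K_0\rho^2/h^2$ evaluations of $F$ and of $P_C$ are used, where $K_0$ is an absolute constant.*

*Proof.* The vector $v_k=(w_k-\hat w_k)/\lambda_k$ belongs to $(\Phi+N_C)y_k$. For every $p\in C$,
$$\|\hat w_k-p\|^2=\|w_k-p\|^2-2\lambda_k\langle v_k,y_k-p\rangle-\|w_k-y_k\|^2+\|\hat w_k-y_k\|^2.$$
By (3.1), it follows that
$$\|w_{k+1}-p\|^2\le\|w_k-p\|^2-2\lambda_k\langle v_k,y_k-p\rangle-\tfrac12\|w_k-y_k\|^2+\lambda_k\rho^2/\tau. \tag{3.2}$$

Suppose that the procedure does not stop. Then $\lambda$ is halved infinitely often. We claim that the current iterate converges. This is clear if only finitely many steps are accepted, so assume that infinitely many are. By (3.2) with $p=q$, we have $\sum\|w_k-y_k\|^2<\infty$. By (3.1), the numbers $e_k=\|\hat w_k-y_k\|^2$ are then summable.

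Fix $l$. Put $q_l=w_l$ and, for $k\ge l$,
$$q_{k+1}=(I+\lambda_k(\Phi+N_C))^{-1}q_k,\qquad g_k=(q_k-q_{k+1})/\lambda_k\in(\Phi+N_C)q_{k+1}.$$
Lemma 2.1(2) gives $\|g_k\|\le\|\Phi w_l\|$ by induction. Since $\sum\lambda_k\le\tau$, the sequence $\{q_k\}$ converges. With $\xi_k=\lambda_k(v_k-g_k)$, we have $w_k-q_k=\hat w_k-q_{k+1}+\xi_k$ and $\langle\xi_k,y_k-q_{k+1}\rangle\ge0$. Therefore
$$\|w_k-q_k\|^2\ge\|\hat w_k-q_{k+1}\|^2+2\langle\xi_k,\hat w_k-y_k\rangle+\|\xi_k\|^2\ge\|w_{k+1}-q_{k+1}\|^2-e_k.$$
Thus $\|w_k-q_k\|^2\le\sum_{j\ge l}e_j$ for all $k\ge l$. As $l$ is arbitrary, $\{w_k\}$ is Cauchy, which proves the claim.

By continuity, $\|\Phi\|\le M$ on some neighbourhood in $C$ of the limit. Since $\|y-w_k\|\le\lambda\|\Phi w_k\|$, both $w_k$ and $y$ lie in this neighbourhood in all late trials. Then (3.1) holds as soon as $4M^2\lambda\le\rho^2/\tau$. This contradicts the infinitely many halvings.

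For (1), use $\langle v_k,y_k-q\rangle\ge\nu\|y_k-q\|^2$. For (2), use $\langle v_k,y_k-p\rangle\ge\nu\langle y_k-c,y_k-p\rangle$, which follows from $v_k-\nu(y_k-c)\in Gy_k$ and $0\in Gp$. In both cases, sum (3.2), apply Jensen's inequality, and recall that $2\nu\tau=16$.

For (3), put $n_0=1024\rho^2/h^2$, and consider a trial with $\lambda=\tau/n$, where $n\ge n_0$. Let $s=\rho/\sqrt n\le h/32$. Then
$$\frac{\lambda\rho^2}{\tau}=s^2,\qquad\lambda\nu\le\frac14,\qquad\frac{\lambda\omega(s)}s=\frac{8s\omega(s)}{\nu\rho^2}\le\frac14.$$
With $t=\|y-w_k\|$, inequality (2.1) gives $\lambda\|\Phi y-\Phi w_k\|\le\frac12\max\{s,t\}$, so (3.1) holds. Hence $\lambda\ge\tau/(2n_0)$ throughout. There are thus at most $2n_0$ accepted trials and at most $\log_2(2n_0)$ rejected ones. Each uses at most two evaluations and two projections. □

**Procedure $Test(F;x,\varepsilon,d)$.** Run $EG(F;x,\varepsilon/d,x,d)$, and put $a=x-w$ and $b=x-\bar y$. If $\|b\|\le d/2$, the test *passes*. Otherwise it returns
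$$E=\{p\in H:2\langle a+8b,x-p\rangle\ge\|a\|^2+16\|b\|^2-d^2\}.$$

**Lemma 3.2.** *If the test returns $E$, then $E$ is a closed half-space containing $VIP(C,F)$, and $\operatorname{dist}(x,E)\ge d/3$. If it passes, then $q=(I+(d/\varepsilon)G)^{-1}x$ satisfies $\|x-q\|\le d$, and $Gq$ contains a vector of norm at most $\varepsilon$.*

*Proof.* Expanding Lemma 3.1(2) with $c=z=x$ gives $VIP(C,F)\subset E$. Put $\sigma^2=\|a\|^2+16\|b\|^2$. If $\|b\|>d/2$, then $\sigma>2d$, and $a+8b\ne0$ because $E\ne\emptyset$. Since $\|a+8b\|\le\sqrt5\,\sigma$,
$$\operatorname{dist}(x,E)=\frac{\sigma^2-d^2}{2\|a+8b\|}\ge\frac{3\sigma}{8\sqrt5}>\frac d3.$$
If $\|b\|\le d/2$, then Lemma 3.1(1) gives
$$\|x-q\|\le\tfrac d2+\tfrac14\big(\|x-q\|^2+d^2\big)^{1/2},$$
which is impossible when $\|x-q\|>d$. Finally, $(\varepsilon/d)(x-q)\in Gq$. □

**Procedure $Refine(F;x,\varepsilon,d)$.** Put $z_0=x$ and, for $j\ge0$,
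$$r_j=2^{-j}d,\qquad\mu_j=\frac{\varepsilon}{(j+1)^2r_j},\qquad\nu_j=\sum_{l\le j}\mu_l,\qquad c_j=\frac1{\nu_j}\sum_{l\le j}\mu_lz_l.$$
Let $z_{j+1}$ be the mean returned by $EG(F;c_j,\nu_j,z_j,r_j)$. Return the first $z_j$ with $j\ge1$ and $\operatorname{res}_F(z_j)\le8\varepsilon$.

**Lemma 3.3.** *Suppose that $Test(F;x,\varepsilon,d)$ passes. Then $Refine(F;x,\varepsilon,d)$ stops at a point of $C$ within distance $3d$ of $x$. Suppose also that $F$ has modulus $\omega$, that $\delta=\omega^{-1}(\varepsilon)\le d$, and that $h\omega(h)=\varepsilon d$. Then the procedure uses at most*
$$K_1\big(1+\log_2^5(d/\delta)\big)\,d^2/h^2$$
*evaluations of $F$ and of $P_C$, where $K_1$ is an absolute constant.*

*Proof.* Consider the recursion without the stopping rule. Let $q_j$ be the zero of $G^{(j)}=G+\sum_{l\le j}\mu_l(\cdot-z_l)$. We show by induction that $\|z_j-q_j\|\le r_j$.

For $j=0$ this is Lemma 3.2. If it holds for $j$, then Lemma 3.1(1) gives $\|z_{j+1}-q_j\|\le r_{j+1}$. Since $q_{j+1}=(I+\mu_{j+1}^{-1}G^{(j)})^{-1}z_{j+1}$, Lemma 2.1(1) yields $\|z_{j+1}-q_{j+1}\|\le r_{j+1}$.

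These estimates also give $\|z_{j+1}-z_j\|\le3r_j/2$. Hence, for $l\le j$,
$$\|z_j-z_l\|\le3(r_l-r_j),\qquad\|q_j-z_l\|\le3r_l.$$
As $-\sum_{l\le j}\mu_l(q_j-z_l)\in Gq_j$, Lemma 2.2 gives
$$\operatorname{res}_F(q_j)\le3\varepsilon\sum_{l\ge0}(l+1)^{-2}<5\varepsilon.$$
The sequences $\{z_j\}$ and $\{q_j\}$ have a common limit in $C$, and $\operatorname{res}_F$ is continuous. Thus the procedure stops, and its output lies within $3d$ of $x$.

Under the additional assumptions, $\operatorname{res}_F(z_j)\le5\varepsilon+3\omega(r_j)$ for $j\ge1$. So there are at most $\max\{1,\lceil\log_2(d/\delta)\rceil\}$ calls of $EG$. We have $h\le d$, because $d\omega(d)\ge\varepsilon d$. The number $h'=2^{-j}(j+1)^{-2}h\le r_j$ satisfies
$$h'\omega(h')\le h'\omega(h)=\mu_jr_j^2\le\nu_jr_j^2.$$
By Lemma 3.1(3), call $j$ costs at most $K_0(j+1)^4d^2/h^2$. Summing over $j$, with one residual evaluation per call, proves the bound. □

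## 4. Strong Convergence Analysis

From now on, $m\ge2$ and $S=\bigcap_{i=1}^mVIP(C,F_i)$.

**Theorem 4.1.** *Let $F_1,\dots,F_m:C\to H$ be continuous and monotone, with $S\ne\emptyset$. Let $u\in H$, $\varepsilon_0>0$ and $\varepsilon_n=2^{-n}\varepsilon_0$. For each $n\ge0$, choose arbitrary scales $d_{i,n}\in(0,\varepsilon_n]$ and an index $i_n$ at which $d_{i,n}$ is smallest. Start with $x=u$, and at stage $n=0,1,\dots$ proceed as follows.*

1. *List the operators in order of nondecreasing $d_{i,n}$, and run $Test(F_i;x,\varepsilon_n,d_{i,n})$ along this list.*
2. *As soon as a test returns a half-space $E$, replace $x$ by $P_{W(x)\cap E}u$ and go back to the beginning of the list.*
3. *When all tests pass at the same $x$, put $x_n=x$ and $u_n=Refine(F_{i_n};x_n,\varepsilon_n,d_{i_n,n})$.*

*Then every stage is finite, and $\{u_n\}$ converges strongly to $P_Su$.*

*Proof.* Put $p=P_Su$. Initially $W(u)=H$. By Lemmas 3.2 and 2.3, we always have $S\subset W(x)$ and $\|x-u\|\le\|p-u\|$. Moreover, a half-space returned for $F_i$ at stage $n$ increases $\|x-u\|^2$ by at least $d_{i,n}^2/9$. Together with Lemmas 3.1 and 3.3, this shows that every stage is finite.

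By Lemma 3.2, for each $i$ there are $q_{i,n}\in C$ and $g_{i,n}\in(F_i+N_C)q_{i,n}$ with
$$\|x_n-q_{i,n}\|\le d_{i,n},\qquad\|g_{i,n}\|\le\varepsilon_n. \tag{4.1}$$
The bounded sequence $\{x_n\}$ has a weak cluster point $\bar x$, and $\bar x\in S$ by Lemma 2.1(3). Since $\|x_n-u\|$ is nondecreasing,
$$\lim_{n\to\infty}\|x_n-u\|\ge\|\bar x-u\|\ge\|p-u\|.$$
By (2.2), $\|x_n-p\|^2\le\|p-u\|^2-\|x_n-u\|^2\to0$. Finally, $\|u_n-x_n\|\le3\varepsilon_n$. □

Taking $F_1=I-T$, $F_2=A$ and $u=0$, we obtain the limit in [28, Theorem 4.1] for every continuous pseudocontraction $T:C\to C$ and every continuous monotone $A$ that have a common solution.

## 5. Complexity Analysis

Fix moduli $\omega_1,\dots,\omega_m$. For $\varepsilon>0$, define $\delta_i(\varepsilon)$, $d_i(\varepsilon)$ and $h_i(\varepsilon)$ by
$$\delta_i=\omega_i^{-1}(\varepsilon),\qquad d_i=\max\Big\{\delta_i,\ \min_{l\ne i}\delta_l\Big\},\qquad h_i\,\omega_i(h_i)=\varepsilon d_i. \tag{5.1}$$
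Then $\delta_i\le h_i\le d_i\le\varepsilon$. All of $\delta_i,h_i,d_i$ coincide unless $\delta_i$ is strictly smaller than every other $\delta_l$. In that case we call $F_i$ the *roughest* operator at level $\varepsilon$.

By (2.1), $\delta_i(2\varepsilon)\ge2\delta_i(\varepsilon)$, and hence $d_i(2\varepsilon)\ge2d_i(\varepsilon)$. Since $2h\,\omega_i(2h)\le4h\,\omega_i(h)$ for all $h>0$, we also have
$$h_i(2\varepsilon)\ge2h_i(\varepsilon). \tag{5.2}$$

**Theorem 5.1.** *In Theorem 4.1, suppose that $F_i$ has modulus $\omega_i$ for each $i$. Take $d_{i,n}=d_i(\varepsilon_n)$, and let $i_n$ minimize $\delta_i(\varepsilon_n)$. Let $R\ge\max\{\varepsilon_0,\operatorname{dist}(u,S)\}$. Then*
$$\max_{1\le i\le m}\operatorname{res}_{F_i}(u_n)\le13\varepsilon_n,$$
*and the number of evaluations of $F_i$ in stages $0,\dots,n$ is at most*
$$K\,\frac{R^2+\Lambda_{i,n}}{h_i(\varepsilon_n)^2},\qquad\text{where }\ \Lambda_{i,n}=\max_{k\le n}\ d_i(\varepsilon_k)^2\log_2^5\frac{d_i(\varepsilon_k)}{\delta_i(\varepsilon_k)}. \tag{5.3}$$
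*The constant $K$ is absolute; in particular, it does not depend on $m$. The number of projections onto $C$ is at most the sum of the bounds (5.3).*

*Proof.* Fix a stage, and write $\varepsilon$, $\delta_i$, $d_i$, $h_i$ for its parameters. For $i\ne i_n$ we have $d_{i_n}\le d_i=\delta_i$, so $i_n$ is an admissible index.

The residual of $F_{i_n}$ at $u_n$ is at most $8\varepsilon$. For $i\ne i_n$, Lemma 3.3 and (4.1) give $\|u_n-q_{i,n}\|\le4\delta_i$. Lemma 2.2 then yields
$$\operatorname{res}_{F_i}(u_n)\le\varepsilon+3\omega_i(4\delta_i)\le13\varepsilon.$$

Consider a run through the list that reaches $F_i$. Either it is the last run of the stage, or it ends with a half-space for some $F_l$ with $d_l\ge d_i$. In the second case, $\|x-u\|^2$ increases by at least $d_i^2/9$. Hence $F_i$ is tested at most $9R^2/d_i^2+1\le10R^2/d_i^2$ times.

By Lemma 3.1(3), each test costs at most $K_0d_i^2/h_i^2$, so all of them together cost at most $10K_0R^2/h_i^2$. If $i=i_n$, we add the cost in Lemma 3.3. Summing over the stages by means of (5.2) gives (5.3). Projections are counted in the same way. □

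The term $\Lambda_{i,n}$ vanishes unless $F_i$ is the roughest operator at some stage. It is bounded in $n$ if
$$\omega_i(t)=O\big(\log^{-5/2}(1/t)\big)\quad\text{as }t\to0, \tag{5.4}$$
because then $\log(1/\delta_i(\varepsilon))=O(\varepsilon^{-2/5})$, while $d_i(\varepsilon)\le\varepsilon$. Every Hölder modulus satisfies (5.4). We do not claim that the term $\Lambda_{i,n}$ is sharp.

We next show that the main term of (5.3) is necessary. To work with an arbitrary modulus, we need a hard operator that is both bounded and inverse strongly monotone. Write $\mathbf 1=(1,\dots,1)\in\mathbb R^N$, and let $\Pi_k$ set all coordinates after the $k$th to zero.

**Lemma 5.2.** *Let $N\ge3$ and $\eta=N^{-3/2}/100$. There is a $\frac1{62}$-inverse strongly monotone $\Gamma:\mathbb R^N\to\mathbb R^N$, with $\Gamma\mathbf 1=0$ and $\|\Gamma x\|\le11$ for all $x$, that has the following properties.*

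1. *If $1\le k\le N-1$ and $|x_j|\le\eta$ for all $j>k$, then $\Gamma x=\Pi_{k+1}\Gamma(\Pi_{k+1}x)$.*
2. *If $|x_1-1|\le\frac12$ and $|x_N|\le\eta$, then $(\Gamma x)_1\ge\frac14$ or $\sum_{j\ge2}(\Gamma x)_j^2\ge1$.*

*Proof.* **Construction.** Let $(Ds)_j=s_j-s_{j-1}$, where $s_0=s_N$. Then $\langle Ds,s\rangle=\frac12\|Ds\|^2$. Put
$$V=\{v:\|v\|_1\le5\},\qquad f(v)=2\eta\sum_{j=1}^Nj|v_j|+\iota_V(v),$$
where $\iota_V$ is the indicator function of $V$. Define $Bx=v$ by requiring that
$$v=Ds\quad\text{and}\quad x-s\in\partial f(v)\qquad\text{for some }s\in\mathbb R^N. \tag{5.5}$$

Such a $v$ exists. Indeed, $D$ vanishes on $\mathbf 1$ and is invertible on $Z=\mathbf 1^\perp$, with strongly monotone inverse $M$. Hence $M+\partial(f|_Z)$ maps onto $Z$. Since $f$ is continuous at $0$, we have $\partial(f|_Z)=P_Z\partial f$ on $Z$. Thus $P_Zx=Mv+P_Zw$ for some $v\in Z$ and $w\in\partial f(v)$, and $s=x-w$ satisfies (5.5).

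If $(x,v,s)$ and $(x',v',s')$ both satisfy (5.5), then
$$\langle x-x',v-v'\rangle\ge\langle s-s',D(s-s')\rangle=\tfrac12\|v-v'\|^2.$$
So $B$ is single-valued and $\frac12$-inverse strongly monotone. Also $\|Bx\|\le5$ and $B\mathbf 1=0$.

Next, let
$$Q=\{y:\ y_2\le1,\quad y_j\ge-\eta\ \ (j\ge2),\quad y_j\le y_{j-1}+2\eta\ \ (j\ge3)\},$$
$$\Psi x=\frac{x-P_Qx}{\max\{1,10\operatorname{dist}(x,Q)\}}.$$
The mapping $\Psi$ is the gradient of the Moreau envelope of $\frac1{10}\operatorname{dist}(\cdot,Q)$, so it is $1$-inverse strongly monotone [3]. Moreover, $\|\Psi x\|\le\frac1{10}$, $(\Psi x)_1=0$ and $\Psi\mathbf 1=0$.

Set $\Gamma=B+60\Psi$. Then $\|\Gamma x\|\le11$ and $\Gamma\mathbf 1=0$. The inequality $\frac12a^2+\frac1{60}b^2\ge\frac1{62}(a+b)^2$ gives the stated constant of inverse strong monotonicity.

**Property (1).** Let $|x_j|\le\eta$ for $j>k$. Replacing the coordinates $j>k$ of a point of $Q$ by those of $x$ keeps the point in $Q$. Hence
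$$(P_Qx)_j=x_j\quad\text{and}\quad(\Psi x)_j=0\qquad\text{for }j>k. \tag{5.6}$$

Let $v=Bx$, with $s$ as in (5.5). By the form of $\partial f$, there is $t\ge0$ such that, with $t_j=t+2j\eta$,
$$|x_j-s_j|\le t_j,\qquad x_j-s_j=t_j\operatorname{sign}v_j\quad\text{if }v_j\ne0.$$
If $j\ge k+2$ and $v_j>0$, then
$$s_j\le\eta-t_j=-\eta-t_{j-1}\le s_{j-1},$$
which contradicts $v_j=s_j-s_{j-1}$. The case $v_j<0$ is symmetric.

Thus $\Gamma x$ is supported on the first $k+1$ coordinates. The same holds for $\Gamma x'$, where $x'=\Pi_{k+1}x$. It follows that $\langle\Gamma x-\Gamma x',x-x'\rangle=0$, and inverse strong monotonicity gives $\Gamma x=\Gamma x'$.

**Property (2).** If $\operatorname{dist}(x,Q)>\frac1{10}$, then $60\Psi x$ has norm $6$ and first coordinate zero. Since $\|Bx\|\le5$, the second alternative holds.

Otherwise, put $y=P_Qx$. Then $y_1=x_1$, and $y_N=x_N$ by (5.6). The constraints defining $Q$ give
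$$\sum_{j\ge3}|y_j-y_{j-1}|=2\sum_{j\ge3}(y_j-y_{j-1})_++y_2-y_N\le4N\eta+1+\eta.$$
Each of $|y_1-y_N|$ and $|y_2-y_1|$ is at most $\frac32+\eta$. Hence $Dy\in V$.

Let $v=Bx$. By (5.5), $x-s-\xi\in N_V(v)$ for some $\xi$ with $\|\xi\|\le2N^{3/2}\eta=\frac1{50}$. Testing this inclusion with $Dy$ gives
$$\langle x-y-\xi,v-Dy\rangle\ge\langle s-y,D(s-y)\rangle=\tfrac12\|v-Dy\|^2.$$
So $\|v-Dy\|\le\frac15+\frac1{25}$, and
$$(\Gamma x)_1=v_1\ge x_1-x_N-\tfrac6{25}\ge\tfrac14.\qquad\square$$

In the next theorem, an algorithm learns about $F_i$ only through its values. It may be randomized: its queries and its output are arbitrary measurable functions of a random seed and of the earlier answers. A *round* consists of any finite number of simultaneous evaluations of $F_i$.

**Theorem 5.3.** *Let $H$ be infinite-dimensional and $C=H$. Let $\omega_1,\dots,\omega_m$ be arbitrary moduli, let $0<\varepsilon\le R/2$, and fix $i$. Consider an algorithm that has unlimited access to the operators $F_l$ with $l\ne i$ and uses at most*
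$$\frac{R^2}{4h_i(\varepsilon)^2}$$
*rounds of evaluations of $F_i$. Then there are inverse strongly monotone operators $F_1,\dots,F_m$, with moduli $\omega_1,\dots,\omega_m$ and a common zero of norm at most $R$, for which the output $\hat x$ satisfies*
$$\max_l\|F_l\hat x\|>\varepsilon/250$$
*with probability at least $9/10$. If $\omega_l(t)=Lt$, then $F_l$ is $\frac1L$-inverse strongly monotone.*

*Proof.* Write $d=d_i(\varepsilon)$ and $h=h_i(\varepsilon)$, so that $h\le d\le R/2$. Put $N=1+\lfloor3R^2/(4h^2)\rfloor$. Then $N\ge4$ and $N-2\ge R^2/(4h^2)$. Take $\Gamma$ and $\eta$ from Lemma 5.2.

**The operators.** For orthonormal vectors $e_1,\dots,e_N$, define
$$Ux=\Big(\frac{\langle x,e_1\rangle}d,\frac{\langle x,e_2\rangle}h,\dots,\frac{\langle x,e_N\rangle}h\Big),\qquad F_i=\frac{\varepsilon d}{62}\,U^*\Gamma U.$$
We have $\|U\|\le1/h$ and $\varepsilon d=h\omega_i(h)$. Hence $F_i$ is $\frac h{\omega_i(h)}$-inverse strongly monotone, and by (2.1),
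$$\|F_ix-F_iy\|\le\omega_i(h)\min\{1,\|x-y\|/h\}\le\omega_i(\|x-y\|).$$

By (5.1), there is $k_0\ne i$ with $\delta_{k_0}(\varepsilon)\le d$. Let $\varphi$ be the projection of $\mathbb R$ onto $[-\frac12,\frac12]$, and put
$$F_{k_0}x=\varepsilon\,\varphi\big(\langle x,e_1\rangle/d-1\big)\,e_1.$$
This operator is $\frac d\varepsilon$-inverse strongly monotone. It has modulus $\omega_{k_0}$, by (2.1) and $\varepsilon\le\omega_{k_0}(d)$. Let all remaining operators be zero. These constants prove the last assertion of the theorem.

The point $p=de_1+h\sum_{j\ge2}e_j$ is a common zero, and $\|p\|^2=d^2+(N-1)h^2\le R^2$.

Suppose that $|(Ux)_N|\le\eta$. If $|(Ux)_1-1|>\frac12$, then $\|F_{k_0}x\|=\varepsilon/2$. Otherwise, Lemma 5.2(2) and $h\le d$ give $\|F_ix\|\ge\varepsilon/248$. It therefore suffices to choose the $e_j$ so that $|(U\hat x)_N|\le\eta$ with probability at least $9/10$.

**Choice of the vectors.** Fix an infinite orthonormal sequence, and let $e_1$ be its first term. This determines every operator except $F_i$, so we may regard those operators as part of the algorithm. We may assume that the algorithm is defined for all possible answers and uses exactly $N-2$ rounds.

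We simulate the algorithm. Let $X_k$ be its random finite set of queries in round $k$, and let $X_{N-1}$ consist of its output. Suppose that $e_1,\dots,e_k$ have been chosen and that $X_1,\dots,X_k$ are defined. By Bessel's inequality, the inner products of these finitely many random points with the terms of our sequence tend to zero almost surely. We can therefore choose an unused term $e_{k+1}$, independently of the seed, such that
$$\Pr\big(|\langle x,e_{k+1}\rangle|>\eta h\ \text{ for some }x\in X_1\cup\dots\cup X_k\big)<\frac1{10N}.$$
If $k\le N-2$, answer each $x\in X_k$ with
$$\frac{\varepsilon d}{62}\,U^*\Pi_{k+1}\Gamma(\Pi_{k+1}Ux).$$
This vector depends only on $x$ and $e_1,\dots,e_{k+1}$, so $X_{k+1}$ is now defined.

With probability at least $9/10$, we have $|(Ux)_j|\le\eta$ for all $k\le N-1$, all $x\in X_k$ and all $j>k$. On this event, Lemma 5.2(1) shows that every simulated answer equals $F_ix$. The simulation then coincides with the true run, and $|(U\hat x)_N|\le\eta$. □

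Since $C=H$, we have $\operatorname{res}_{F_l}(x)=\|F_lx\|$, and each $I-F_l$ is a pseudocontraction of $C$ into itself. Thus any of the operators in Theorem 5.3 may play the role of $A$ or of $I-T$.

Theorems 5.1 and 5.3 prove (1.4), with the qualifications stated there. One algorithm attains the bounds for all $i$ simultaneously. Optimality refers to each count separately, since the hard instance depends on $i$.

## 6. Examples

**Example 6.1.** Let $H=C=\mathbb R$, $A=0$ and $Tx=-3x$. Then $T$ is a pseudocontraction that violates (1.3). With $b_k=3/4$, iteration (1.2) becomes $u_{k+1}=-2(1-a_k)u_k$. This diverges whenever $u_1\ne0$, $a_k\in(0,1)$ and $a_k\to0$. The algorithm of Theorem 4.1 converges to $0$.

**Example 6.2.** On $H=C=\ell^2$, put $(Tx)_j=x_j-j\max\{x_j-\frac12,0\}$. Near any given point, only finitely many coordinates of $I-T$ can be nonzero. Hence $T$ is a continuous pseudocontraction. It is unbounded on the unit ball, so it is not uniformly continuous there and does not satisfy (1.3). Theorem 4.1 applies to it, together with any continuous monotone $A$ for which a common solution exists.

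**Example 6.3.** Let $H$ be infinite-dimensional, let $m=2$, and fix $R$ and the moduli. The table gives the optimal worst-case numbers of evaluations needed to make both residuals at most $\varepsilon$, as $\varepsilon\to0$. Moduli are described by their order near $0$, and the worst case is taken over $C$ as well as over the operators.

| $A$ | Modulus of $I-T$ | Evaluations of $A$ | Evaluations of $T$ |
|---|---|---|---|
| inverse strongly monotone | $t^\alpha$, $0<\alpha\le1$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4/(1+\alpha)})$ |
| modulus $t^\beta$, $0<\beta\le1$ | $t^\alpha$, $0<\alpha\le\beta$ | $\Theta(\varepsilon^{-2/\beta})$ | $\Theta\big(\varepsilon^{-\frac{2(1+\beta)}{\beta(1+\alpha)}}\big)$ |
| inverse strongly monotone | $\log^{-s}(1/t)$, $s\ge\frac52$ | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4}\log^{-2s}(1/\varepsilon))$ |
| same modulus as $I-T$ | $\log^{-s}(1/t)$, $s>0$ | $\exp(\Theta(\varepsilon^{-1/s}))$ | $\exp(\Theta(\varepsilon^{-1/s}))$ |

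To obtain the entries, solve (5.1). Then apply Theorem 5.1 with $\varepsilon_0=R$ and $13\varepsilon_n\le\varepsilon<26\varepsilon_n$, and Theorem 5.3 with $250\varepsilon$ in place of $\varepsilon$. The first three rows satisfy (5.4), and $\Lambda_{i,n}=0$ in the last.

In the first and third rows, the algorithm needs no information about the modulus of $T$. If $A$ has modulus $Lt$, take both scales equal to $\varepsilon_n/L$ and refine $I-T$. This is the choice made in Theorem 5.1 for every modulus $\omega(t)\ge Lt$ of $I-T$.

Finally, when $I-T$ is given the modulus $\omega(t)=t$, the mapping $T$ in Theorem 5.3 is firmly nonexpansive and so satisfies (1.3). A lower bound of order $\varepsilon^{-2}$ therefore holds already within the class treated in [28].
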